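# Arbitrary Outliers and Noises in Regularized Identification of Long FIR Systems: a Fourier Uniformity Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of $m$ parameters from $n$ outputs observed through a random Toeplitz matrix, with $m/n\to\delta\in(0,1)$. The outliers and noises form an arbitrary sequence, fixed independently of the input. We consider Gaussian or Bernoulli inputs, ridge-regularized estimators with a convex Lipschitz loss, and parameter vectors with entries $O(n^{-1/2})$. Two disturbance sequences give asymptotically equal errors for all these estimators and systems if and only if continuous functions of the two sequences have asymptotically equal Fourier coefficients.

For Gaussian inputs and no noise, we also obtain one sharp threshold for all deterministic outlier patterns with balanced signs and no spectral lines. Below it, least absolute deviation with a slowly vanishing ridge term is consistent for systems of bounded gain. Above it, unregularized least absolute deviation fails, and so does the regularized version when the outliers are bounded away from zero. The threshold is positive at every $\delta$, and it equals the Donoho–Tanner threshold for a periodic input. We do not prove exact recovery without regularization.

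## 1 Introduction

A finite impulse response (FIR) system with parameter vector $x\in\mathbb R^m$ produces $n$ outputs
$$y=Hx+e+w,\qquad H_{ia}=h_{i+a-m}.\tag{1.1}$$
Here $h$ is the input, $e$ contains the outliers and $w$ is noise. The matrix $H$ is Toeplitz up to the order of its columns. We call the input *white* if the $h_t$ are i.i.d. $N(0,1)$, and *periodic* if $h_1,\dots,h_n$ are i.i.d. $N(0,1)$ and $h_{t+n}=h_t$. Our statements cover both unless we say otherwise.

Xu, Bai and Cho [1] studied the least absolute deviation (LAD) estimator for fixed $m$ and a white input. They proved consistency whenever every neighborhood of zero contains a positive fraction of the entries of the disturbance $d=e+w$. The attraction of this theorem is that $d$ needs no probability model. We ask what happens to an arbitrary $d$ when the system is long. Throughout,
$$n\to\infty,\qquad m/n\to\delta\in(0,1),$$
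and $x$ and $d$ are deterministic vectors that may depend on $n$. For a convex Lipschitz loss $\rho$ and $\gamma>0$, the estimator is
$$\hat x=\arg\min_{x'}\ \frac1n\sum_{i=1}^n\rho\big(y_i-(Hx')_i\big)+\gamma\|x'\|_2^2 .\tag{1.2}$$

For matrices with i.i.d. Gaussian entries this regime is well understood. LAD decoding [2] has the Donoho–Tanner phase transition [3,4], and convex estimators have exact error formulas [5]. The transition extends to other independent entries [6,7]. The order of the entries of $d$ plays no role, because the rows are exchangeable.

The rows of $H$ are not exchangeable, and bursts or periodic faults can interact with the shift structure. Universality theorems for structured matrices avoid this issue by using independent noise and random signs [8], or a random signed permutation of the matrix [9]. Gorini, Jones, Kunisky and Pesenti [10] treat deterministic matrices, with iterations started from a constant or Gaussian vector. Recent work on exact recovery gives a criterion in terms of the matrix alone [11], or a guarantee for random supports [12]. In system identification, [13,14] give conditions for recovery from gross errors, but no sharp asymptotics at a constant ratio $m/n$. To our knowledge, no earlier result determines which features of a given disturbance matter in (1.1) at such a ratio.

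We identify these features. Call $d$ and $d'$ *Fourier equivalent* if, for every continuous $\psi$ on $[-\infty,\infty]$,
$$\sup_\theta\Big|\frac1n\sum_{j=1}^n\big(\psi(d_j)-\psi(d'_j)\big)e^{\mathrm ij\theta}\Big|\to0 .\tag{1.3}$$
Call $d$ *line-free with law $\nu$* if (1.3) holds with $\int\psi\,d\nu$ in place of $\psi(d'_j)$.

Our main result, Theorem 3.1, concerns parameter vectors with entries $O(n^{-1/2})$. It says that Fourier equivalence is necessary and sufficient for two disturbances to give asymptotically the same error under every estimator (1.2). In particular, chirps, weakly mixing colored noise and independent bursts of length $o(n)$ all act like i.i.d. disturbances. Theorem 2.1 gives a sharp threshold for consistency of regularized LAD in the noiseless case. It holds for systems of bounded gain and every balanced line-free sign pattern.

The proofs begin with the pairing expansion for random Toeplitz matrices [15]. This produces averages of functions of $d$ over large systems of linear equations, which could in principle detect higher-order structure. The main new step shows that all these systems have complexity one in the sense of Green and Tao [16]. We deduce this from Edmonds' matroid partition theorem [17], used as Eisenbud and Koh [18] use it for point configurations. The passage from trees to Gaussian variables follows ideas of [6,9,10].

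Section 2 treats outliers alone and develops the main tools. Section 3 treats general disturbances, and Section 4 treats Bernoulli inputs. Section 5 gives examples, and Section 6 concludes. We write w.h.p. for "with probability tending to one". Convergence of random variables is in probability.

## 2 With Only Outliers

Let $w=0$, $s=\operatorname{sign}(e)$ and $G=\{i:e_i=0\}$. For $0<\beta<1$, let $\nu_\beta$ give mass $\beta/2$ to each of $\pm1$ and mass $1-\beta$ to $0$. Call $s$ *$\beta$-regular* if it is line-free with law $\nu_\beta$.

With $g\sim N(0,1)$, put
$$\delta_{DT}(\beta)=1-\min_{t\ge0}\big[\beta(1+t^2)+(1-\beta)E(|g|-t)_+^2\big].$$
This function decreases from $1$ to $0$ and is at most $1-\beta$. Its inverse $\beta_{DT}(\delta)$ is the Donoho–Tanner threshold [4].

**Theorem 2.1.** *There is a number $\beta_*(\delta)\in(0,\beta_{DT}(\delta)]$, equal to $\beta_{DT}(\delta)$ for the periodic input, with the following property. Suppose that $w=0$, that $s$ is $\beta$-regular, and that $\sup_\theta|\sum_ax_ae^{\mathrm ia\theta}|\le R$ for a constant $R$. Let $\hat x$ solve (1.2) with $\rho(t)=|t|$.*

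*(a) If $\beta<\beta_*$, there is a constant $C$ such that, for each fixed $\gamma\in(0,1/2)$, w.h.p.*
$$\|\hat x-x\|_2^2\le C/\sqrt{\log(1/\gamma)} .$$
*Hence $\|\hat x-x\|_2\to0$ if $\gamma=\gamma_n\to0$ slowly enough.*

*(b) If $\beta>\beta_*$, then w.h.p. $x$ does not minimize $\|y-Hx'\|_1$. If also $|e_i|\ge1$ for all $i\notin G$, there is $c>0$ such that w.h.p. $\|\hat x-x\|_2\ge c$ for all $\gamma\le c$.*

**Remark.** Lemma 2.6 gives a variational formula for $\beta_*$. No rate of convergence is required in (1.3).

We first compute tree-shaped polynomials in $H$ and the data (Lemmas 2.2–2.4). We then approximate first-order methods by these polynomials (Lemma 2.5), and use duality to obtain the formula (Lemma 2.6). Lemmas 2.7–2.9 turn the formula into the theorem. The first four lemmas are stated generally enough to serve Section 3 as well.

Put
$$X=H/\sqrt n,\qquad W=XX^T,\qquad Y=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad \|v\|_n^2=\frac1n\sum_j|v_j|^2 .$$
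Choose a prime $p\in(5n,10n]$. Place row $i$ at $i\in\mathbb Z_p$ and column $a$ at $-a$, and call these points *sites*. Vectors on the sites are extended by zero. Fourier coefficients on $\mathbb Z_p$ are normalized as averages.

A deterministic vector with uniformly bounded entries is *uniform* if its largest Fourier coefficient tends to zero. It is *structured* if, for each $\epsilon>0$ and all large $n$, it is within $\epsilon$ in $\|\cdot\|_n$ of a trigonometric polynomial with $O_\epsilon(1)$ terms. These polynomials can be taken bounded independently of $\epsilon$, by composing them with a polynomial approximation of a clipping function.

Structured vectors form an algebra that contains the indicators of the rows and of the columns. The product of a structured vector and a uniform vector is uniform. Let $\mathcal A$ be the algebra generated by $Y$ and the diagonal matrices with structured diagonals.

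Fix a tree, with a matrix $A^{uv}\in\mathcal A$ on each edge and a bounded deterministic vector $f^v$ at each vertex. For a partition $\pi$ of the vertices, define
$$S_\pi=\frac1n\sum_\iota\ \prod_vf^v_{\iota(v)}\prod_{uv}A^{uv}_{\iota(u)\iota(v)} .$$
The sum is over maps $\iota$ into the sites whose level sets are exactly the classes of $\pi$.

**Lemma 2.2.** *We have $ES_\pi^2=O(1)$. Moreover, $ES_\pi^2\to0$ in each of the following cases.*

*(a) The product of the $f^v$ over some class is uniform.*

*(b) Two classes are joined by three edge-disjoint paths in the quotient graph.*

**Proof.** Expand the matrices into words and treat each term separately. Subdivide the edges so that each carries one factor $Y$, and contract any edge with no such factor. The new vertices carry structured vectors. Also fix which vertices are rows and which are columns.

Now $S_\pi^2$ is a sum over a forest of two trees with, say, $2k$ edges. An edge with row end $u$ and column end $v$ contributes $n^{-1/2}h_{\iota(u)-\iota(v)-m}$. The map $\iota$ is determined by its values at the two roots and its differences along the edges.

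A term has mean zero if some input sample occurs exactly once. Among the remaining terms, only $O(n^{k+1})$ contain a sample more than twice. These are negligible against the normalization $n^{-k-2}$. So, up to $o(1)$, we may sum over pairings of the edges and require paired edges to have equal differences. For the periodic input we also sum over an offset in $\{0,\pm n\}$ for each pair.

Fix a pairing. Then $\iota(v)=\lambda_v(\omega)$, where $\omega\in\mathbb Z_p^{k+2}$ lists the two root variables and one variable for each pair. The linear part of $\lambda_v$ is a root variable plus the alternating sum of the pair variables on the path to $v$.

If two forms have the same linear part, their vertices are both rows or both columns, and their positions differ by a multiple of $n$. So the forms are equal, unless this pairing contributes nothing. Forms with different linear parts agree on a fraction $1/p$ of the space. Hence only pairings whose equal forms induce exactly $\pi$ on the original vertices matter. Each contributes at most $C^{k}$ times the modulus of
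$$E_\omega\prod_\lambda f^\lambda(\lambda(\omega)).\tag{2.1}$$
Here $\lambda$ runs over the distinct forms, and $f^\lambda$ is the product of the vectors with form $\lambda$. This proves the first assertion.

In case (b), the difference of the forms of the two classes is the signed sum of the pair variables along each of the three paths. A variable with nonzero coefficient must therefore occur on three edges. But each variable occurs on only two. So the two forms agree, and no pairing induces $\pi$.

For case (a), we claim that
$$\text{distinct forms whose linear parts have rank } r \text{ number at most } 2r-1 .\tag{2.2}$$
Suppose that they come from $c\in\{1,2\}$ trees. Their differences within a tree span a space of dimension $r-c$. Choose $r-c$ pair variables whose coefficients determine the elements of this space. Deleting the corresponding $2(r-c)$ edges cuts the $c$ trees into at most $2r-c$ pieces. Those coefficients are constant on each piece, so each piece supplies at most one of our forms. This proves (2.2).

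Let $f^{\lambda_0}$ be uniform. List the linear parts of all the distinct forms, with that of $\lambda_0$ listed twice. By (2.2), every sublist has size at most twice its rank. Edmonds' theorem [17] says that such a list splits into two linearly independent lists. Each of these contains one copy of $\lambda_0$.

So for $l=1,2$ there is $\omega_l$ at which the linear part of $\lambda_0$ equals $1$ and all other members of list $l$ vanish. Replace $\omega$ by $\omega+t_1\omega_1+t_2\omega_2$ and average over $t_1,t_2$. Then (2.1) becomes an average of expressions
$$E_{t_1,t_2}\ f^{\lambda_0}(t_0+t_1+t_2)F_1(t_1)F_2(t_2)$$
with bounded $F_1,F_2$. By Parseval's identity, each is at most a constant times the largest Fourier coefficient of $f^{\lambda_0}$. ∎

**Lemma 2.3.** *For $A\in\mathcal A$, the vector $(EA_{jj})_j$ is structured, and $\max_j|A_{jj}-EA_{jj}|\to0$.*

**Proof.** Let $A$ be a word with $k$ factors $Y$. Up to a uniform $o(1)$, $EA_{jj}$ is a combination of averages (2.1), with the root fixed at $j$, over the pairings that close the path. Each form is equidistributed on $\mathbb Z_p$ when $j$ also varies. So replacing the structured factors by nearby bounded trigonometric polynomials changes these averages little in mean. After the replacement they are trigonometric polynomials in $j$ with boundedly many terms.

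The variance of $A_{jj}$ involves two closed paths that share a sample, with no sample occurring exactly once. If every sample occurs exactly twice, closing the first path is a nontrivial constraint on the $k$ samples. Otherwise there are at most $k-1$ distinct samples. In both cases there are $O(n^{k-1})$ terms, so the variance is $O(1/n)$. Hypercontractivity gives a fourth central moment $O(n^{-2})$, and a union bound finishes the proof. ∎

Now attach a datum $\chi_j$, in a fixed compact metric space, to each site. Probability measures $\nu_j$ are *local laws* for $\chi$ if, for every continuous $\psi$, the vector $(\int\psi\,d\nu_j)_j$ is structured and its difference from $(\psi(\chi_j))_j$ is uniform. For a $\beta$-regular pattern we use $\chi=s$ and $\nu_j=\nu_\beta$ on the rows, and constant data on the columns.

A *label* is a finite sum $\Psi_j(t)=\sum_lD^l_j\psi_l(t)$, with $D^l$ structured and $\psi_l$ continuous. Write $\bar\Psi_j=\int\Psi_j\,d\nu_j$. Define *monomials* recursively by
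$$\xi_j=\Psi_j(\chi_j)\sum_{k_1,\dots,k_r}\ \prod_{l=1}^rA^l_{jk_l}\,\xi^l_{k_l},\qquad r\ge0 .\tag{2.3}$$
The sites $j,k_1,\dots,k_r$ are distinct, $A^l\in\mathcal A$, and the $\xi^l$ are reduced monomials. A monomial is *reduced* if $r\ge2$ or $\bar\Psi=0$. A *field* is a monomial $g_j=\sum_{k\ne j}A_{jk}\xi_k$ with $\xi$ reduced.

Each monomial has a Gaussian *model* at each site $j$. Take $\tilde\chi_j\sim\nu_j$. Independently, take centered jointly Gaussian variables $\tilde g_j$, one for each field, and define recursively
$$E\tilde g_j\tilde g'_j=\sum_{k\ne j}E[A_{jk}A'_{jk}]\,E[\tilde\xi_k\tilde\xi'_k],\qquad \tilde\xi_j=\Psi_j(\tilde\chi_j)\,{:}\tilde g^1_j\cdots\tilde g^r_j{:}\tag{2.4}$$
The colons denote the Wick product, and $g^l$ is the field formed from $A^l$ and $\xi^l$. The covariances are structured, by induction, Lemma 2.3 and the identity
$$\sum_{k\ne j}A_{jk}D_kA'_{jk}=(A\operatorname{diag}(D)A'^T)_{jj}-A_{jj}D_jA'_{jj}.\tag{2.5}$$

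An *expression* is a finite sum $U=D+\sum_\alpha A_\alpha\xi^\alpha$, with $D$ structured, $A_\alpha\in\mathcal A$ and $\xi^\alpha$ reduced. By Lemma 2.3, replacing the diagonal of each $A_\alpha$ by its mean changes $U$ by $o_P(1)$ in $\|\cdot\|_n$. This turns $U$ into a sum of monomials and defines its model $\tilde U$. The model depends on the data only through the local laws.

**Lemma 2.4.** *For any monomials $\xi^1,\dots,\xi^q$,*
$$\frac1n\sum_j\Big(\prod_l\xi^l_j-E\prod_l\tilde\xi^l_j\Big)\to0 .$$
*Let $U$ be an expression, and let $\phi(t,\chi)$ be continuous and uniformly Lipschitz in $t$. Then the averages of $\phi(U_j,\chi_j)$ and of its square also agree asymptotically with the model.*

**Proof.** Expanding (2.3) gives a rooted tree, with edges directed away from the root. The average is a sum of terms $S_\pi$. In each, no vertex shares a class with its parent, and no two children in the same sum (2.3) share a class.

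By Lemma 2.2(a), we may discard $\pi$ if a non-root singleton class has $\bar\Psi=0$. So every such singleton has at least two children. By Lemma 2.2(b), we may assume that each block of the quotient graph is a bridge or a cycle. Call the class of a block nearest to the root its top.

We claim that every block consists of two parallel edges directed away from its top. Suppose this holds for all blocks below a block $B$, and let $v$ be a class of $B$ other than its top. All edges entering $v$ lie in $B$, and their number is the size of $v$.

If $v$ were a singleton, at most one of its outgoing edges would lie in $B$. Another would lie in a lower block, forcing two of its children into one class. This is excluded. Thus $v$ has two members, $B$ is a cycle, and both edges of $B$ at $v$ enter $v$. No edge can enter both of its ends, so $B$ has length two. This proves the claim.

The surviving partitions therefore pair the children of the root across different monomials, and then recursively pair the children of paired vertices. These are exactly the pairings in Wick's formula for (2.4).

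It remains to evaluate them. By Lemma 2.2(a), replace the product of the labels in each class by its mean under $\nu_j$. Next allow nonadjacent classes to coincide. Each added term has two classes joined by four edge-disjoint paths, so it is negligible by Lemma 2.2(b). Now sum over the classes from the leaves upward, using (2.5) and Lemma 2.3. The errors remain $o_P(1)$, because $\max_j\sum_k|A_{jk}A'_{jk}|=O_P(1)$. The result is the model expectation.

Finally, up to $o_P(1)$, $U$ is a polynomial in finitely many fields, structured vectors and continuous functions of $\chi$. The models of these variables have uniformly Gaussian tails. The method of moments extends the agreement to their continuous functions of polynomial growth. ∎

Suppose that the local laws are symmetric. Call an expression *odd* if $D=0$ and every label in it, at a vertex with $r$ children, has parity $(-1)^{r+1}$.

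**Lemma 2.5.** *Let $U$ be an expression and $\epsilon>0$.*

*(a) For $\phi$ as in Lemma 2.4, there is an expression $U'$ with $\|\phi(U,\chi)-U'\|_n\le\epsilon$ w.h.p. If $U$ is odd and $\phi(-t,-\chi)=-\phi(t,\chi)$, then $U'$ can be taken odd.*

*(b) For bounded continuous $\varphi$, there is a polynomial $q$ with*
$$\limsup E\|(I+Y^2)(\varphi-q)(Y)U\|_n^2\le\epsilon .$$

*The same formulas for $U'$ and $q$ serve all data with the given local laws.*

**Proof.** We use Bernstein's theorem that, for any $c>0$, polynomials approximate continuous functions of polynomial growth in the norm $\sup_t|f(t)|e^{-c|t|^2}$.

(a) Regard $\phi(U_j,\chi_j)$ as a function of the fields, with the datum and the structured vectors as parameters in a compact set. Use Bernstein's theorem, a partition of unity in the parameters, and the Stone–Weierstrass theorem. They give a polynomial in the fields, with labels as coefficients, whose mean square error in the model is small. By the method of moments, its actual error is also small.

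Expand this polynomial into Wick products in the model. Lemma 2.4, applied to the squared difference, shows that the corresponding expansion into monomials holds up to $o_P(1)$.

For a monomial with $r\le1$, split its label as $\bar\Psi+(\Psi-\bar\Psi)$. The second part gives a reduced monomial. The first gives a structured vector if $r=0$. If $r=1$, it gives $\operatorname{diag}(\bar\Psi)(A-\operatorname{diag}EA)\xi$ up to $o_P(1)$. So we obtain an expression. In the odd case, use the odd part of the polynomial. Wick expansion preserves parity, and odd labels have mean zero.

(b) Counting pairings as in Lemma 2.2 gives $\limsup E\|Y^kU\|_n^2\le(Ck)^k$ for $k\geq1$, with $C$ independent of the data. So every limit point of the expected spectral measures of $U$ has uniformly Gaussian tails. Apply Bernstein's theorem. ∎

We now return to the outliers. For $\sigma\ge1$, let $\mathcal B$ be the box of vectors that equal $\sigma s$ off $G$ and lie in $[-1,1]$ on $G$. Convex duality gives
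$$\begin{aligned}n\Lambda_n(\sigma)&:=\min_u\ \operatorname{dist}^2(u,\mathcal B)+\|X^Tu\|_2^2\\&=\max_z\ 2\big(\sigma\langle s,Xz\rangle-\|X_Gz\|_1\big)-\|Xz\|_2^2-\|z\|_2^2 .\end{aligned}\tag{2.6}$$

Let $\varsigma\sim\nu_\beta$ be independent of $g\sim N(0,1)$. Call a random variable $\phi$ *admissible* if $|\phi|\le1$ and $\phi=\varsigma$ whenever $\varsigma\ne0$. Let $\mathcal R_\beta$ be the set of pairs $(a,b)$ such that, for some admissible $\phi$,
$$0\le a\le E\phi g,\qquad b=\big(E\phi^2-(E\phi g)^2\big)^{1/2}.$$
For an $n\times n$ matrix $L$, let $a_i(L)$ be the norm of row $i$ without its diagonal entry. Define
$$n\Gamma_n(\beta)=\min_L\ \sum_i\operatorname{dist}^2\big((a_i(L),L_{ii}),\mathcal R_\beta\big)+\|X^TL\|_F^2 .$$
This quantity does not involve the outlier pattern.

**Lemma 2.6.** *$\Gamma_n(\beta)$ converges to a constant $\Gamma(\beta)$ that depends only on $\beta$, $\delta$ and the type of input. If $s$ is $\beta$-regular, then $\Lambda_n(1)\to\Gamma(\beta)$. For $\beta\le\beta_1<1$, also*
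$$\Lambda_n\big(\sqrt{\beta_1/\beta}\big)\le\Gamma_n(\beta_1)+o_P(1).\tag{2.7}$$

We define $\beta_*=\sup\{\beta:\Gamma(\beta)=0\}$.

**Proof.** *Approximate optimizers.* The value in (2.6) is $\min_{v\in\mathcal B}\langle v,W(I+W)^{-1}v\rangle$. A minimizer $v$ gives the optimizers $u=(I+W)^{-1}v$ and $z=X^Tu$.

Start from $v^0=\sigma s$, and let $v^{t+1}$ be the projection of $(I+W)^{-1}v^t$ onto $\mathcal B$. This is projected gradient descent, so its value is within $n/t$ of the minimum. By first-order optimality, the corresponding $z^t$ satisfies $\|z^t-z\|_2^2+\|X(z^t-z)\|_2^2\le n/t$.

Apply Lemma 2.5 finitely many times. For each $\epsilon>0$ we obtain an odd expression $u=\sum A_\alpha\xi^\alpha$ on the rows. With probability at least $1-\epsilon$ for large $n$, both $u$ and $z=X^Tu$ are within $\epsilon n$ of optimal in (2.6).

All structured vectors in this construction come from the row and column indicators by polynomial operations and the map $A\mapsto(EA_{jj})$. The pairing sums for this map are Riemann sums over polytopes. So these vectors, viewed as step functions of $j/n$, converge in $L^2$ to limits that depend on the dimensions only through $\delta$. By Lemma 2.4, the normalized objective at $u$ converges to a constant. Since $\epsilon$ is arbitrary, so does $\Lambda_n(1)$. Interleaving two sequences of problems shows that the constant does not depend on the sequence.

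It remains to prove $\Gamma_n(\beta)\le\Lambda_n(1)+o_P(1)$ and (2.7).

*From vectors to matrices.* Let $\mathbf A_{ij}=\sum_\alpha(A_\alpha)_{ij}\tilde\xi^\alpha_j$. Its column $j$ takes values in the $L^2$ space of the model at $j$. The model of a reduced monomial is orthogonal to every field. So for $B\in\{I,X^T,W\}$, the model of $(Bu)_i$ is $a_ig+\zeta_i$, where $g$ is standard Gaussian, independent of the datum and orthogonal to $\zeta_i$.

Put $b_i=\|\zeta_i\|$. By (2.4) and Lemma 2.3, $a_i$ and $b_i$ are the norms of the off-diagonal and diagonal parts of row $i$ of $B\mathbf A$, up to a uniform $o_P(1)$. In particular, $\|Bu\|_2^2=\|B\mathbf A\|_F^2+o_P(n)$.

Taking the inner product of each column of $\mathbf A$ with a unit vector gives a real matrix. This operation commutes with left multiplication and increases the norm of no entry.

*Lower bound.* Take $\sigma=1$ and $B=I$, and use unit vectors along $\mathbf A_{jj}$. We get $L$ with $L_{ii}=b_i+o_P(1)$, $a_i(L)\le a_i+o_P(1)$ and $\|X^TL\|_F^2\le\|X^Tu\|_2^2+o_P(n)$.

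Let $\phi$ be the projection of $\tilde u_i$ onto the box. It is admissible. Separating the components along $g$ and orthogonal to $g$ gives
$$E(\tilde u_i-\phi)^2\ge\operatorname{dist}^2\big((a_i,b_i),\mathcal R_\beta\big).$$
This distance does not increase when $a_i\ge0$ is decreased. Summing and using Lemma 2.4 proves the lower bound.

*Upper bound.* Take $\sigma=\sqrt{\beta_1/\beta}$ and $B=W$, and use unit vectors along $(W\mathbf A)_{jj}$. We get $Z$ and $L'=XZ$ with $L'_{ii}=b_i+o_P(1)$, $a_i(L')\le a_i+o_P(1)$ and $\|Z\|_F^2\le\|z\|_2^2+o_P(n)$.

Let $\ell_i$ be the model mean of the $i$th term of $\sigma\langle s,Xz\rangle-\|X_Gz\|_1$. Then $\ell_i\le E[\phi(a_ig+\zeta_i)]$ for every $\phi$ with values in the box.

Given $(a,b)\in\mathcal R_{\beta_1}$, build $\phi$ as follows. When the datum $\varsigma$ is nonzero, put $\phi=\sigma\varsigma$. When it is zero, toss an independent coin with success probability $(1-\beta_1)/(1-\beta)$. On success, copy the admissible variable that defines $(a,b)$, conditioned on a zero datum and with $-g$ in place of $g$. On failure, put $\phi=0$. This preserves the second moment and reverses the correlation with $g$. Hence $\ell_i\le bb_i-aa_i$.

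Let $L$ attain $\Gamma_n(\beta_1)$, with row distances $r_i$. Then $\|L\|_F^2=O(n)$, and
$$\begin{aligned}\sum_i\ell_i&\le\sum_i\big(L_{ii}b_i-a_i(L)a_i\big)+\sum_ir_i(a_i^2+b_i^2)^{1/2}\\&\le\langle L,L'\rangle+\tfrac12\sum_ir_i^2+\tfrac12\|Xz\|_2^2+o_P(n).\end{aligned}$$
Finally, $2\langle L,L'\rangle=2\langle X^TL,Z\rangle\le\|X^TL\|_F^2+\|z\|_2^2+o_P(n)$. Substitution into the second line of (2.6) proves (2.7). ∎

The norm of $X$ is not bounded in $n$, so removing the term $\|Xz\|_2^2$ takes an argument. We use a commutator estimate in the spirit of [19].

**Lemma 2.7.** *Let the $f_i$ be deterministic, convex and uniformly Lipschitz, and let $v$ be deterministic with $\|v\|_n=O(1)$. Put*
$$J(z)=\frac1n\sum_if_i((Xz)_i)+\gamma\|z+v\|_n^2,\qquad J_\epsilon(z)=J(z)+\epsilon\|Xz\|_n^2 .$$
*Then $E[\min J_\epsilon-\min J]\le C\epsilon^{1/3}$ for $0<\epsilon<1$, with $C$ independent of $n$.*

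**Proof.** Let $z$ minimize $J$, and let $u_i$ be a subgradient of $f_i$ at zero. Comparison with $J(0)$ gives $\|z\|_n\le C(1+\|X^Tu\|_n)$. Hence $E\|z\|_n^2\le C$.

Write $X=\sum_th_tX_t$. Then $\sum X_t^TX_t=I$ and $\sum X_tX_t^T\preceq I$. In the Hermite expansion in $h$, multiplication by $h_t$ equals $\partial_t+\partial_t^*$. Also $\sum_tE(\partial_tF)^2=kEF^2$ when $F$ has pure degree $k$. By the Cauchy–Schwarz inequality and duality, $X=X^-+X^+$, where $X^\pm$ maps degree $k$ to degree $k\pm1$ with norm at most $\sqrt{k+1}$.

Let $T$ be the Ornstein–Uhlenbeck operator that multiplies degree $k$ by $e^{-\tau k}$, with $0<\tau<1$. On $L^2$ we obtain
$$\|XT\|\le C\tau^{-1/2},\qquad\|XT-TX\|\le C\tau^{1/2}.$$
The operator $T$ is an average that preserves the law of $h$. Jensen's inequality and the Lipschitz bound therefore give
$$EJ_\epsilon(Tz)\le EJ(z)+C\sqrt\tau+C\epsilon/\tau .$$
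Take $\tau=\epsilon^{2/3}$. ∎

Let $\mu$ be uniform on the multiples of $\pi/n$ in $[0,2\pi)$ for the white input, and on the multiples of $2\pi/n$ for the periodic input. For $z\in\mathbb R^m$, write $Z(\theta)=\sum_az_ae^{\mathrm ia\theta}$ and $\mathcal E(z)=\int\log(1+|Z|^2)\,d\mu$.

**Lemma 2.8.** *Fix $c>0$. For any deterministic set $G$ of at least $(1+c)m$ rows,*
$$E\log\det(H_G^TH_G)\ge m\log n-Cn .$$
*Also, w.h.p., $\mathcal E(z)\le C(1+\|H_Gz\|_1/n)$ for all $z\in\mathbb R^m$.*

**Proof.** The covariance $\Sigma$ of $H_Gz$ has entries $\int|Z|^2e^{\mathrm i(j-k)\theta}d\mu$. Each eigenvalue is an average of $|Z|^2$ against a probability density, and these densities sum to $|G|$. Jensen's inequality gives
$$\log\det(I+\Sigma)\ge|G|\,\mathcal E(z).\tag{2.8}$$

Ball's form of the Brascamp–Lieb inequality [20] states the following. If unit vectors $w_l$ and weights $c_l>0$ satisfy $\sum c_lw_lw_l^T=I_m$, then
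$$\int_{\mathbb R^m}\prod_lF(\langle z,w_l\rangle)^{c_l}dz\le\Big(\int F\Big)^m\qquad\text{for }F\ge0 .$$
Take $w_\theta(a)=m^{-1/2}(\cos a'\theta+\sin a'\theta)$, where $a'=a-(m+1)/2$. These are unit vectors, $m\int w_\theta w_\theta^Td\mu=I$, and $|Z(\theta)|^2\ge m\langle z,w_\theta\rangle^2/2$. So for $k\ge(1+c/2)m$,
$$\int e^{-k\mathcal E(z)/2}dz\le\Big(\int(1+mt^2/2)^{-k/(2m)}dt\Big)^m\le C^mm^{-m/2}.\tag{2.9}$$
Integrating $Ee^{-\|H_Gz\|_2^2/2}=\det(I+\Sigma)^{-1/2}$ over $z$ gives $E\det(H_G^TH_G)^{-1/2}\le C^mm^{-m/2}$. Jensen's inequality proves the first assertion.

Next add an independent standard Gaussian vector to $H_Gz$ and bound the density of the sum. This gives $Ee^{-\|H_Gz\|_1}\le C^n\det(I+\Sigma)^{-1/2}$. For a small constant $\kappa>0$, (2.8), (2.9) and Markov's inequality show that w.h.p.
$$\log\int e^{\kappa n\mathcal E(z')-\|H_Gz'\|_1}dz'\le Cn-\tfrac m2\log m .$$
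For any $z$, apply Jensen's inequality with $z'=z+\zeta$ and $\zeta\sim N(0,I/m)$. This law has entropy $\frac m2\log(2\pi e/m)$, so
$$\kappa nE_\zeta\mathcal E(z+\zeta)\le\|H_Gz\|_1+E_\zeta\|H\zeta\|_1+Cn .$$
W.h.p. $E_\zeta\|H\zeta\|_1\le2n$. Also $\mathcal E(z)\le\mathcal E(z+\zeta)+\mathcal E(\zeta)+\log2$ and $E_\zeta\mathcal E(\zeta)\le\log2$. The second assertion follows. ∎

**Lemma 2.9.** *We have $0<\beta_*\le\beta_{DT}(\delta)$, with equality on the right for the periodic input.*

**Proof.** Minimizing $E(g-t\phi)^2$ over $t$ and over admissible $\phi$, in either order, gives
$$\delta_{DT}(\beta)=\max_\phi\,(E\phi g)^2/E\phi^2 .\tag{2.10}$$
Let $N(\eta)$ count the eigenvalues of $X^TX$ that are at most $\eta<1$. Lemma 2.8 and $E\operatorname{tr}X^TX=m$ give $EN(\eta)\le Cn/\log(1/\eta)$.

Suppose that $\Gamma(\beta)=0$. Take an optimal $L$, and let $(a_i,b_i)$ be the corresponding nearest points in the closure of $\mathcal R_\beta$. By (2.10), $a_i^2/(a_i^2+b_i^2)\le\delta_{DT}(\beta)$ and $b_i\ge\beta$. So $D=\operatorname{diag}(b_i/(a_i^2+b_i^2))$ is bounded, and
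$$\|I-DL\|_F^2\le n\delta_{DT}(\beta)+o_P(n).$$
Since $\|X^TL\|_F^2=o_P(n)$, the matrix $DL$ is within $o_P(\sqrt n)$ in Frobenius norm of a matrix of rank at most $n-m+N(\eta)$. So the left side is at least $m-N(\eta)-o_P(n)$. Letting $\eta\to0$ gives $\delta\le\delta_{DT}(\beta)$.

For the lower bounds, let $Q$ project onto $\ker X^T$, and put $q_i=EQ_{ii}$. The bound on $N(\eta)$ approximates $Q$ by continuous functions of $W$ in normalized Frobenius norm. The argument of Lemma 2.5(b), applied to traces, replaces these functions by polynomials. Lemma 2.3 then gives $\frac1n\sum_i(Q_{ii}-q_i)^2\to0$.

Let $\phi$ attain (2.10), with $a=E\phi g>0$ and $b=(E\phi^2-a^2)^{1/2}$. For the periodic input, symmetry gives $q_i=1-m/n$. The matrix $L=bQ/(1-\delta)$ then has row pairs tending to $(b\sqrt{\delta/(1-\delta)},b)$ in mean square. This point lies in $\mathcal R_\beta$ when $\delta\le\delta_{DT}(\beta)$. So $\beta_*=\beta_{DT}$.

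For the white input we show that $q_i\ge q_0$ for a constant $q_0>0$. By time reversal we may assume $i\ge n/2$. Take $r=\lfloor(1-\delta)n/4\rfloor$. Start with the rows in $(r,n]\setminus[i,i+r)$, and add the rows $j=i,\dots,i+r-1$ in order, extending the input if needed.

By Lemma 2.8 and the upper bound $m\log n$, the expected log-determinant increases by at most $Cn$ in total. Adding row $j$ increases it by $E\log(1/Q'_{jj})$, where $Q'$ is the residual projection of the enlarged matrix. Shift this matrix in time so that $j$ moves to $i$. Its rows then form a subset of $[1,n]$, and deleting other rows can only decrease $Q_{ii}$. So every increment is at least $E\log(1/Q_{ii})$. Hence $E\log(1/Q_{ii})\le C$, and Jensen's inequality gives $q_i\ge q_0$.

Now take $L=bQ\operatorname{diag}(1/q_j)$. Its diagonal tends to $b$ in mean square, and its row norms are at most $b/q_0$. For small $\beta$, (2.10) gives $a\ge b/q_0$. Thus $\Gamma(\beta)=0$. ∎

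**Proof** (of Theorem 2.1). Lemma 2.9 gives the bounds on $\beta_*$.

(a) Choose $\beta_1>\beta$ with $\Gamma(\beta_1)=0$, and put $\sigma=\sqrt{\beta_1/\beta}>1$. By (2.7), $\Lambda_n(\sigma)\to0$. Apply Lemma 2.7 to
$$J(z)=\tfrac1n\big(\|X_Gz\|_1-\sigma\langle s,Xz\rangle\big)+\|z\|_n^2 .$$
Homogeneity gives $\min J_\epsilon\ge-\Lambda_n(\sigma)/(4\epsilon)$, so $\min J\to0$. By homogeneity again, simultaneously for all $z$,
$$\sigma\langle s,Hz\rangle\le\|H_Gz\|_1+o_P(n)\|z\|_2 .$$

Let $z=\hat x-x$. We have $\|e-Hz\|_1-\|e\|_1\ge\|H_Gz\|_1-\langle s,Hz\rangle$. Optimality of $\hat x$ therefore yields
$$\frac{1-1/\sigma}{n}\|H_Gz\|_1+\gamma\|z\|_2^2\le2\gamma|\langle x,z\rangle|+o_P(1)\|z\|_2 .\tag{2.11}$$
Since $\|x\|_2\le R$, w.h.p. $\|z\|_2\le2R+1$ and $\|H_Gz\|_1\le C\gamma n$.

Lemma 2.8 applies because $\beta<\beta_{DT}\le1-\delta$. Using it for $z/\gamma$ gives $\mu\{|Z|>\sqrt\gamma\}\le C/\log(1/\gamma)$. By Parseval's identity and the Cauchy–Schwarz inequality,
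$$|\langle x,z\rangle|\le R\int|Z|\,d\mu\le R\sqrt\gamma+C/\sqrt{\log(1/\gamma)} .$$
Substituting this into (2.11) proves (a).

(b) Here $\Lambda_n(1)\to\Gamma(\beta)>0$. Rescale the maximizer in (2.6). For some $c_0\in(0,1)$, w.h.p. we obtain $z$ with
$$\|z\|_2\le1,\qquad\|Hz\|_2^2\le n,\qquad\langle s,Hz\rangle-\|H_Gz\|_1\ge c_0n .$$
This is a descent direction at $x$, which proves the first assertion.

If $|e_i|\ge1$, then $|e_i-t|\le|e_i|-s_it+t^2/2$. So moving from $x$ to $x+c_0z$ lowers the average loss by at least $c_0^2/2$. When $\gamma(R+1)^2\le c_0^2/4$, the minimizer $\hat x$ must lower it by at least $c_0^2/4$. By convexity, $\langle H^Ts,\hat x-x\rangle\ge c_0^2n/4$. Lemma 2.4 gives $\|H^Ts\|_2/n\to\sqrt{\beta\delta}<1$. Hence $\|\hat x-x\|_2\ge c_0^2/4$ w.h.p. ∎

## 3 With Both Outliers and Observation Noises

We now allow any $d=e+w$. It need not be sparse, bounded, symmetric or line-free. Write $\hat x(d)$ for the solution of (1.2).

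**Theorem 3.1.** *For two deterministic disturbance sequences $d$ and $d'$, the following are equivalent.*

*(i) The sequences are Fourier equivalent.*

*(ii) For every convex Lipschitz $\rho$, every $\gamma>0$, and every deterministic $x$ with $\|x\|_\infty=O(n^{-1/2})$,*
$$\|\hat x(d)-x\|_2-\|\hat x(d')-x\|_2\to0 .$$

*Both estimates use the same realization of the input.*

**Remark.** The two errors are not required to converge or to concentrate. If $d$ is line-free with a law $\nu$ on $\mathbb R$, it is almost surely Fourier equivalent to an i.i.d. sample from $\nu$, by Hoeffding's inequality. So it gives asymptotically the same error as that sample.

We need two more lemmas. The first is a form of the arithmetic regularity lemma [21].

**Lemma 3.2.** *Every data sequence in a compact metric space has local laws along a subsequence.*

**Proof.** Extend the data to $\mathbb Z_p$. Take a dense sequence $\psi_l$ in the unit ball of the continuous functions. Let $c^{(n)}_{lk}\le k^{-1/2}$ be the $k$th largest modulus of a Fourier coefficient of $\psi_l(\chi)$. Pass to a subsequence on which every $c^{(n)}_{lk}$ has a limit $c_{lk}$. Choose $K_n\to\infty$ so slowly that $\sum_{l,k\le K_n}|c^{(n)}_{lk}-c_{lk}|\to0$.

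Choose $r=r_n\to\infty$ with $(7r)^{r^2}/K_n\to0$. For each $l\le r$, select the $r$ characters with the largest coefficients. Let $B\subset\mathbb Z_p$ be the set on which all selected characters are within $1/r$ of $1$. The pigeonhole principle gives $p/|B|\le(7r)^{r^2}$.

Let $\nu_j$ be the law of $\chi_{j+t}$, with $t$ uniform on $B$. This averaging multiplies Fourier coefficients by numbers of modulus at most $1$. The multipliers are within $1/r$ of $1$ at the selected characters, so $\psi_l(\chi_j)-\int\psi_l\,d\nu_j$ is uniform.

The squared moduli of the multipliers sum to $p/|B|$. So the energy of $(\int\psi_l\,d\nu_j)_j$ outside the first $K$ characters is at most
$$\sum_{k>K}c_{lk}^2+\frac{p}{|B|K_n}+o(1).$$
This vector is therefore structured. Both properties pass to uniform limits of the $\psi_l$ and survive restriction to the rows or the columns. ∎

**Lemma 3.3.** *Let $A\in\mathcal A$, let $D$ be structured, and let $\epsilon>0$. There is a finite list of structured vectors such that, with probability at least $1-\epsilon$ for large $n$, $AD$ is within $\epsilon$ in $\|\cdot\|_n$ of one of them.*

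**Proof.** The matrix $Y$ is built from a convolution on $\mathbb Z_p$, its transpose, and the row and column indicators. Replace these indicators, the other diagonal factors, and $D$ by nearby uniformly bounded trigonometric polynomials.

Telescope the resulting change in $AD$. Each term contains a factor of small mean modulus. Every form in the pairing expansion is equidistributed, so each term has small expected squared norm.

Convolution does not enlarge a spectrum. The new vector therefore lies in a deterministic span of boundedly many characters, and its norm is bounded in probability. Take a finite net for its coefficients. ∎

**Proof** (of Theorem 3.1). *(i) implies (ii).* It suffices to find, within every subsequence, a further subsequence on which (ii) holds. Use the data $d_i\in[-\infty,\infty]$ on the rows and $\sqrt n\,x_a$ on the columns. Apply Lemma 3.2 to each part. By (i), the same local laws serve $d'$.

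With $z=\sqrt n(x'-x)$, the objective has the form of Lemma 2.7, and the error is $\|z\|_n$. Smooth $\rho$ by convolution at scale $\epsilon$, and add $\epsilon\|Xz\|_n^2$. By Lemma 2.7 and strong convexity, this changes the minimizer by $O(\epsilon^{1/3})$ in expected squared norm. So it suffices to treat the modified problem for fixed $\epsilon$.

That problem minimizes a separable function $F$ over the graph $\{(Xz,z)\}$. Its coordinate functions have second derivatives between two positive constants. Their first derivatives are continuous in the data, including at $\pm\infty$. Let $\Pi$ project onto the graph. For a small fixed $\tau$, the iteration
$$v^{t+1}=\Pi\big(v^t-\tau\nabla F(v^t)\big),\qquad v^0=0,$$
converges geometrically in $\|\cdot\|_n$, uniformly in $n$. If $I_r$ and $I_c$ project onto the rows and the columns, then
$$\Pi=(I_rY^2+Y+I_c)(I+Y^2)^{-1}.$$

Call a pair $(v,v')$ *tame* if, for each $\eta>0$, there is a finite list of expressions with the following property. With probability at least $1-\eta$ for large $n$, one member is within $\eta$ of $v$ when evaluated on $d$, and within $\eta$ of $v'$ when evaluated on $d'$.

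Sums and multiplication by $I_r$ or $I_c$ preserve tameness. So does the coordinatewise gradient step, by Lemma 2.5(a). For a bounded continuous function of $Y$, use Lemma 2.5(b) to replace it by a polynomial $q$ on each listed expression $D+\sum A_\alpha\xi^\alpha$. The terms $q(Y)A_\alpha\xi^\alpha$ already have the required form. The term $q(Y)D$ is the same for both disturbances, and Lemma 3.3 handles it.

Thus the pair of iterates is tame, and so is the pair of minimizers. By Lemma 2.4, the column part of each listed expression has asymptotically the same norm on $d$ and on $d'$. This proves (ii).

*(ii) implies (i).* Let $\psi$ be bounded, nondecreasing and Lipschitz. Take $\rho'=\psi$ and put $b=H^T\psi(d)/n$. Take $\gamma=1/(2\kappa)$ and $x=\kappa x^0$, where $\|x^0\|_\infty=O(n^{-1/2})$.

Linearizing the loss at $d$ gives a lower bound on the objective, minimized at $\kappa b$. The linearization error at that point is at most $C\kappa^2\|H(b-x^0)\|_n^2$, which has mean $O(\kappa^2)$. Strong convexity gives $E\|\hat x/\kappa-b\|_2^2\le C\kappa$.

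Define $b'$ from $d'$ in the same way. Letting $\kappa\to0$ in (ii) gives $\|b-x^0\|_2-\|b'-x^0\|_2\to0$. Comparison with the case $x^0=0$ gives $\langle b-b',x^0\rangle\to0$. This is a linear form in $h$, so its variance tends to zero. That variance is
$$\frac1{n^2}\int\Big|\sum_j\big(\psi(d_j)-\psi(d'_j)\big)e^{\mathrm ij\theta}\Big|^2\,\Big|\sum_ax^0_ae^{\mathrm ia\theta}\Big|^2d\mu .$$
Take $x^0_a=n^{-1/2}\cos a\theta_n$ and $x^0_a=n^{-1/2}\sin a\theta_n$, where $\theta_n$ is any atom of $\mu$. This proves (1.3) on the support of $\mu$.

On $1\le j\le n$, any other exponential is approximated in mean square by boundedly many exponentials from that support. Finally, our functions $\psi$ span a dense subspace of $C[-\infty,\infty]$. This proves (i). ∎

## 4 Extensions to Non-Gaussian Inputs

We now replace the Gaussian samples by independent uniform signs, in either the white or the periodic model.

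**Theorem 4.1.** *For Bernoulli inputs, Theorem 3.1 holds as stated. Theorem 2.1(b) holds with the same $\beta_*$. Under the hypotheses of Theorem 2.1(a), w.h.p.*
$$\|H_G(\hat x-x)\|_1\le C\gamma n .$$

**Proof.** Lemmas 2.2–2.6 and 3.3 use only independence, the first two moments, bounds on higher moments, and hypercontractivity. The pairing sums are the same as for Gaussian inputs, so $\Gamma$ is unchanged.

In Lemma 2.7, use the Walsh expansion, discrete derivatives and the noise operator on the cube. Both identities for $\partial_t$ remain valid. A linear form in independent signs that tends to zero also has vanishing variance, by the Paley–Zygmund inequality. The proofs of Theorem 3.1, Theorem 2.1(b) and (2.11) now apply without change. ∎

The parameter bound in Theorem 2.1(a) uses the Gaussian density through Lemma 2.8. We do not claim it for Bernoulli inputs.

## 5 Examples

The following disturbances are line-free, almost surely in the random cases.

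- Chirps $d_j=F(\alpha j^2\bmod1)$, with $\alpha$ irrational and $F$ Riemann integrable. This follows from Weyl differencing.
- Weakly mixing stationary processes, by the uniform Wiener–Wintner theorem [22]. These include stationary Gaussian noise with any spectral density, and stationary irreducible aperiodic finite Markov chains.

Bursts of common length $\ell=o(n)$, with i.i.d. values on successive bursts, satisfy the same condition in probability by Hoeffding's inequality. Passing to subsequences shows that this suffices for our theorems.

The empirical law alone does not determine the outcome, even for a very small fraction of outliers.

**Proposition 5.1.** *Use the white Gaussian input, with any $\delta\in(0,1)$ and $w=0$. Suppose that one of the following holds.*

*(a) For some fixed $\beta\in(0,1)$, the first $\lfloor\beta n/2\rfloor$ entries of $e$ are positive, the next $\lfloor\beta n/2\rfloor$ are negative, and the rest are zero.*

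*(b) All outliers are positive, and their fraction tends to $\beta>1/2$.*

*Then the probability that $x$ does not minimize $\|y-Hx'\|_1$ has a positive lower limit.*

**Proof.** In either case there is a continuous $F$ on $[0,1]$ such that
$$\liminf\frac1n\Big(\sum_is_iF(i/n)-\sum_{i\in G}|F(i/n)|\Big)>0 .$$
In (a), match the signs and vanish on $[\beta,1]$. In (b), take $F=1$.

Let $z=n^{-1/2}(1,\dots,1)^T$. The process $(Hz)_{\lceil tn\rceil}$ converges in law to $B(t+\delta)-B(t)$, where $B$ is Brownian motion. Every continuous $F$ is such an increment of a continuous function that vanishes at zero. Wiener measure has full support, so $Hz$ is uniformly close to $F$ with probability bounded away from zero. On that event, $z$ is a descent direction at $x$. ∎

By contrast, with an i.i.d. Gaussian matrix LAD corrects both patterns w.h.p. whenever $\beta<\beta_{DT}(\delta)$.

## 6 Concluding Remarks

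For a long FIR system with parameters of size $O(n^{-1/2})$, the errors of the regularized estimators (1.2) depend on a disturbance exactly through its Fourier equivalence class. With a Gaussian input, no noise and bounded gain, all balanced line-free outlier patterns share one positive threshold for consistency.

Two questions remain. The first is whether unregularized LAD recovers $x$ exactly for every $\beta$-regular pattern below $\beta_*$. Our argument does not control the few very small singular values of $H_G$, which this would require. The second is to find the limiting distribution of the error explicitly when spectral lines are present.

## References

[1] W. Xu, E.-W. Bai and M. Cho, Outliers and random noises in system identification: a compressed sensing approach, arXiv:1207.4104, 2012.

[2] E. Candès and T. Tao, Decoding by linear programming, *IEEE Trans. Inform. Theory* 51, 2005.

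[3] D. Donoho and J. Tanner, Observed universality of phase transitions in high-dimensional geometry, with implications for modern data analysis and signal processing, *Phil. Trans. R. Soc. A* 367, 2009.

[4] D. Amelunxen, M. Lotz, M. McCoy and J. Tropp, Living on the edge: phase transitions in convex programs with random data, *Inf. Inference* 3, 2014.

[5] C. Thrampoulidis, E. Abbasi and B. Hassibi, Precise error analysis of regularized M-estimators in high dimensions, *IEEE Trans. Inform. Theory* 64, 2018.

[6] M. Bayati, M. Lelarge and A. Montanari, Universality in polytope phase transitions and message passing algorithms, *Ann. Appl. Probab.* 25, 2015.

[7] S. Oymak and J. Tropp, Universality laws for randomized dimension reduction, with applications, arXiv:1511.09433.

[8] R. Dudeja, S. Sen and Y. M. Lu, Spectral universality of regularized linear regression with nearly deterministic sensing matrices, arXiv:2208.02753.

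[9] T. Wang, X. Zhong and Z. Fan, Universality of approximate message passing algorithms and tensor networks, arXiv:2206.13037.

[10] N. Gorini, C. Jones, D. Kunisky and L. Pesenti, Universality of first-order methods on random and deterministic matrices, arXiv:2604.11729.

[11] A projection criterion for Gaussian phase transitions in basis pursuit, arXiv:2612.44452.

[12] Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, A linear sparsity guarantee on random supports for subsampled unitary matrices, arXiv:2612.01557.

[13] L. Bako and H. Ohlsson, Analysis of a nonsmooth optimization approach to robust estimation, arXiv:1402.1899.

[14] J. Kim and J. Lavaei, System identification from partial observations under adversarial attacks, arXiv:2504.00244.

[15] W. Bryc, A. Dembo and T. Jiang, Spectral measure of large random Hankel, Markov and Toeplitz matrices, *Ann. Probab.* 34, 2006.

[16] B. Green and T. Tao, Linear equations in primes, *Ann. of Math.* 171, 2010.

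[17] J. Edmonds, Minimum partition of a matroid into independent subsets, *J. Res. Nat. Bur. Standards* 69B, 1965.

[18] D. Eisenbud and J.-H. Koh, Remarks on points in a projective space, in *Commutative Algebra*, MSRI Publ. 15, 1989.

[19] L. Ambrosio and A. Figalli, On flows associated to Sobolev vector fields in Wiener spaces: an approach à la DiPerna–Lions, *J. Funct. Anal.* 256, 2009.

[20] K. Ball, Volumes of sections of cubes and related problems, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376, 1989.

[21] B. Green, A Szemerédi-type regularity lemma in abelian groups, with applications, *Geom. Funct. Anal.* 15, 2005.

[22] J. Bourgain, Double recurrence and almost sure convergence, *J. Reine Angew. Math.* 404, 1990.
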